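# Gradual Privacy Expiration by Halving the Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Under differential privacy with gradual expiration, an item of age $d$ may incur privacy loss $\varepsilon g(d)$. Andersson, Henzinger, Pagh, Steiner and Upadhyay (NeurIPS 2024) showed that prefix sums of an unbounded stream can be released with $g(d)\approx\log^\lambda d$ and expected squared error $O((1+\log^{3-2\lambda}t)/\varepsilon^2)$ at time $t$, in logarithmic space and constant amortized time. Their proof decomposes an arbitrary time interval into dyadic intervals and changes variables in the noise.

We give a simpler proof. Our counter adds its inputs in pairs, passes the sums to a second counter, and outputs that counter's latest answer plus the unpaired input plus fresh Laplace noise. Pairing halves the age of every item, so privacy follows by a short induction from the Laplace mechanism and basic composition. The same recursion gives the error, space and time bounds. The resulting bound on the privacy loss is asymptotically half the original one, at the same error.

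## 1 Introduction

In *continual counting* [6, 9], an algorithm reads a stream and publishes a private estimate of the running sum after each item. Bolot et al. [4] proposed letting the protection of an item weaken as it ages. Andersson et al. [1] proved that polylogarithmic weakening already allows maximum error $O(\log(T)/\varepsilon)$ over $T$ steps. Their main theorem gives a family of trade-offs between expiration and error.

We reprove that theorem. The proof has two features:

- *One induction for privacy.* It needs no decomposition of intervals and no map between the noise sequences of two executions.
- *One recursion for all guarantees.* The equation defining the counter is also its implementation, and unrolling it gives the error.

**Related Works.** The only earlier proof of the theorem that we know is the one in [1], whose mechanism adapts the pan-private counter of Dwork et al. [9]. Our counter has the same output distribution as that mechanism. The delay, the budgets of the levels and the method of the accuracy calculation are taken from [1].

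Computing prefix sums by pairing neighbors is classical in parallel computation [5, 10]. Recursion is also familiar in private counting. Dvijotham et al. [7] treat the binary tree mechanism of [6, 9] as a recursive matrix factorization and generalize it. Arkhipov and Kalinin [2] use a weighted recursion to improve the constants for pure differential privacy. Both constructions bound the privacy loss over the whole stream. What we add is an induction on the *age of the changed item*, which stops after a number of steps independent of the stream length.

Without expiration, the maximum error $O(\log^2T)$ of the binary tree mechanism is now known to be optimal for fixed $\varepsilon$ [3, 11].

### 1.1 Our Contributions

Random variables $X,X'$ are *$a$-close* if, for every measurable set $S$, we have $\Pr[X\in S]\le e^a\Pr[X'\in S]$ and $\Pr[X'\in S]\le e^a\Pr[X\in S]$. Streams $x,x'$ are *$j$-neighbors* if they agree outside position $j$ and $|x_j-x'_j|\le1$.

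**Definition 1.1** ([1, 4]). Let $g:\{0,1,\dots\}\to\mathbb R_{\ge0}$ be non-decreasing. An online algorithm is *$\varepsilon$-differentially private with expiration $g$* if, whenever $j\le\tau$, the vectors of its first $\tau$ outputs on two $j$-neighbors are $\varepsilon g(\tau-j)$-close.

We call $\tau-j$ the *age* of item $j$ at time $\tau$. We write $\mathrm{err}_t$ for the output at time $t$ minus $\sum_{i\le t}x_i$, and $\log$ for $\log_2$.

**Theorem 1.2** ([1, Theorem 1.2]). *Fix $\lambda>0$ with $\lambda\ne3/2$, and put $q=\max(1/2,\,3/2-\lambda)$. For every $\varepsilon>0$ and integer $B\ge0$, there is an algorithm $\mathcal A$ for unbounded streams with $x_i\in[0,1]$ that is $\varepsilon$-differentially private with expiration*

$$g(d)=\begin{cases}0&d<B,\\ O\big(1+\log^\lambda(d-B+1)\big)&d\ge B,\end{cases}$$

*and hence with every pointwise larger expiration function. Let $t\ge1$ and $n=1+\lfloor\log t\rfloor$. Up to time $t$, it uses $O(B+n)$ space and $O(1)$ amortized time per item. Moreover:*

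*(a) $\mathbb E[\mathrm{err}_t^2]=O\big(B^2+(1+n^{3-2\lambda})/\varepsilon^2\big)$.*

*(b) For every $\beta\in(0,1)$ and $u=\ln(2/\beta)$, with probability at least $1-\beta$,*

$$|\mathrm{err}_t|\le B+\frac{3n^q}{\varepsilon}\sqrt{u\,(1+u/n)}.$$

*(c) If $\log(1/\beta)=O(n)$, then $|\mathrm{err}_t|=O\big(B+n^q\sqrt{\log(1/\beta)}/\varepsilon\big)$ with probability at least $1-\beta$.*

We write $n$ in place of $\log t$ to cover $t=1$. The statement also makes explicit two points that the printed theorem in [1] omits but its proof requires:

- The term "$1+$" in (a) appears in the variance calculation of [1, Section 4].
- The range of $\beta$ in (c) is needed there because the concentration lemma assumes $\nu>b_M\sqrt{\ln(2/\beta)}$ and is applied with $\nu=O(b_M\sqrt{\log t})$.

Section 5 shows that no algorithm can do without either point. Part (b) gives a bound for all $\beta$, and it yields the guarantee on the maximum error.

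**Corollary 1.3** ([1, Corollary 1.3]). *Let $\lambda\ge1$, $T\ge2$ and $B=O(\log(T)/\varepsilon)$, and fix $c>0$. With probability at least $1-T^{-c}$, we have $\max_{t\le T}|\mathrm{err}_t|=O(\log(T)/\varepsilon)$.*

### 1.2 Technical Overview

Changing $x_j$ moves every prefix sum in the window $[j,\tau]$. The proof in [1] cancels all these changes at once. It partitions the window into dyadic intervals, at most two of each length (Fact 3.2 there). It then translates the noise on those intervals, checks that the outputs are preserved (Lemma 4.1), and converts the translation into a privacy guarantee (Fact 2.1 and Lemma 2.2).

We instead pay for one level and pass the rest of the problem on. The outputs of our counter are computed from two independent objects: a noisy copy of the odd-numbered items, and the outputs of a counter for the pairwise sums. The changed item enters the first object at most once. In the second, its age is at most half as large. After about $\log d$ rounds the age is at most zero. Then the item affects at most the latest output, which carries fresh noise.

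## 2 Preliminaries

Let $\sigma_t(x)=\sum_{i\le t}x_i$, with $\sigma_0(x)=0$. The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$, mean $0$ and variance $2b^2$. As in [1], we charge one unit for storing a real number, for an arithmetic operation and for a Laplace sample. We use the elementary estimate $\sum_{\ell=1}^m\ell^a=O(1+m^{a+1})$ for fixed $a\ne-1$.

**Helpful lemmas.** We need the basic rules of differential privacy (see [8]) and a Chernoff bound of the kind used in [6]. Both are standard, and Appendix A proves them.

**Fact 2.1.**

1. *(Laplace mechanism.) If $Z\sim\mathrm{Lap}(1/a)$ and $|v-v'|\le1$, then $v+Z$ and $v'+Z$ are $a$-close.*
2. *(Composition.) Let $X,X'$ be $a$-close and $Y,Y'$ be $a'$-close, with $X$ independent of $Y$ and $X'$ independent of $Y'$. Then $F(X,Y)$ and $F(X',Y')$ are $(a+a')$-close for every measurable $F$.*

**Lemma 2.2.** *Let $Y$ be a sum of at most $n$ independent Laplace variables, each of scale at most $b$. For every $u>0$,*

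$$\Pr\Big[|Y|>3b\sqrt{u(n+u)}\Big]\le2e^{-u}.$$

## 3 Warmup

We first count without noise. For a real stream $x$, define the *paired stream* $\bar x$ by $\bar x_i=x_{2i-1}+x_{2i}$. A prefix consists of complete pairs and at most one more item, so

$$\sigma_t(x)=\sigma_{\lfloor t/2\rfloor}(\bar x)+(t\bmod2)\,x_t.\tag{1}$$

If $x,x'$ are $j$-neighbors, then $\bar x,\bar x'$ are $\lceil j/2\rceil$-neighbors. At time $\tau$ the paired stream has $\lfloor\tau/2\rfloor$ items, so the changed pair has age

$$\lfloor\tau/2\rfloor-\lceil j/2\rceil\le(\tau-j)/2.\tag{2}$$

A negative age means that the pair is not yet complete. Statements (1) and (2) are all the combinatorics we need.

## 4 Proof of Theorem 1.2 and Corollary 1.3

Put $\varepsilon_\ell=\varepsilon\,\ell^{\lambda-1}$ for $\ell\ge1$. Adding noise to (1) gives counters $\mathcal C_1,\mathcal C_2,\dots$, each of which accepts arbitrary real streams.

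> **Algorithm 1: the counter $\mathcal C_\ell$.** On receiving its $t$-th item $x_t$:
>
> 1. If $t$ is even, pass $x_{t-1}+x_t$ to $\mathcal C_{\ell+1}$ and call the reply $w_{t/2}$. (Set $w_0=0$.)
> 2. Draw a fresh $Z_{\ell,t}\sim\mathrm{Lap}(1/\varepsilon_\ell)$ and output
>
> $$y_t=w_{\lfloor t/2\rfloor}+(t\bmod2)\,x_t+Z_{\ell,t}.\tag{3}$$

The algorithm $\mathcal A$ is $\mathcal C_1$ with its outputs delayed by $B$ steps. It outputs $0$ at times $t\le B$ and $y_{t-B}$ afterwards.

Subtract (1) from (3). The error of $\mathcal C_\ell$ at time $t$ is $Z_{\ell,t}$ plus the error of $\mathcal C_{\ell+1}$ at time $\lfloor t/2\rfloor$. The error at time $0$ is zero, so

$$y_t=\sigma_t(x)+\sum_{i=0}^{\lfloor\log t\rfloor}Z_{\ell+i,\,\lfloor t/2^i\rfloor}.\tag{4}$$

**Privacy.** The following lemma is the core of the proof.

**Lemma 4.1.** *Let $\ell\ge1$ and $k,\tau\ge0$, and let $x,x'$ be real $j$-neighbors with $\tau-j<2^k$. The vectors of the first $\tau$ outputs of $\mathcal C_\ell$ on $x$ and on $x'$ are $(\varepsilon_\ell+\dots+\varepsilon_{\ell+k})$-close.*

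*Proof.* We use induction on $k$, for all $\ell,j,\tau$ and all streams at once.

Let $k=0$, so that $\tau\le j$. Outputs before time $j$ do not involve $x_j$, so we may assume $\tau=j$. Fix all noise except $Z_{\ell,j}$ to the same values in both runs. The first $j-1$ outputs are then fixed and agree. By (4), the last output is $Z_{\ell,j}$ plus a constant, and the two constants differ by at most $1$. Apply Fact 2.1(1) and average over the fixed noise.

Let $k\ge1$. By (3), the first $\tau$ outputs are a fixed function of the two independent vectors

$$r=\big((t\bmod2)\,x_t+Z_{\ell,t}\big)_{t\le\tau}\qquad\text{and}\qquad w=(w_1,\dots,w_{\lfloor\tau/2\rfloor}).$$

The coordinates of $r$ are independent. Replacing $x$ by $x'$ shifts at most one of them, by at most $1$, so the two versions of $r$ are $\varepsilon_\ell$-close. The vector $w$ is the output of $\mathcal C_{\ell+1}$ on the paired stream, where the changed item has age less than $2^{k-1}$ by (2). By induction, the two versions of $w$ are $(\varepsilon_{\ell+1}+\dots+\varepsilon_{\ell+k})$-close. Fact 2.1(2) finishes the proof. ∎

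Now consider $\mathcal A$, and let $d=\tau-j$. If $d<B$, its first $\tau$ outputs do not involve $x_j$, so we can take $g(d)=0$. Otherwise they are $B$ zeros followed by the first $\tau-B$ outputs of $\mathcal C_1$. Lemma 4.1 applies with $k=\lceil\log(d-B+1)\rceil$ and gives expiration

$$g(d)=\sum_{\ell=1}^{1+\lceil\log(d-B+1)\rceil}\ell^{\lambda-1}=O\big(1+\log^\lambda(d-B+1)\big).\tag{5}$$

**Space and time.** Create each counter when it receives its first item. By time $t$, the counter $\mathcal C_\ell$ has received $\lfloor t/2^{\ell-1}\rfloor$ items. So $n$ counters exist, and together they have processed fewer than $2t$ items, each in constant time. A counter stores only its level, a parity bit, its last item and the last reply. The delay uses a queue of length $B$.

**Accuracy.** By (4), $\mathrm{err}_t=Y-D$. Here $D\in[0,B]$ is the sum of the last $\min(t,B)$ items. The noise $Y$ is a sum of independent Laplace variables, at most one for each level $\ell\le n$, with scale $\ell^{1-\lambda}/\varepsilon$ at level $\ell$. (For $t\le B$ the sum is empty.) Hence

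$$\mathbb E[\mathrm{err}_t^2]=D^2+\mathrm{Var}(Y)\le B^2+\frac2{\varepsilon^2}\sum_{\ell=1}^n\ell^{2-2\lambda},\tag{6}$$

which gives (a). Every scale is at most $b=n^{q-1/2}/\varepsilon$, so Lemma 2.2 gives (b).

Under the hypothesis of (c) we have $1+u/n=O(1)$. For $\beta\le1/2$ we also have $u\le2\ln(1/\beta)$, so (b) gives (c). The marginal case $\beta>1/2$ is in Appendix A. This proves Theorem 1.2. ∎

**Proof of Corollary 1.3.** Here $q=1/2$. Apply (b) with $\beta=T^{-c-1}$ at each $t\le T$. Both $n$ and $u$ are $O(\log T)$, so the bound is $B+3\sqrt{u(n+u)}/\varepsilon=O(\log(T)/\varepsilon)$. Take a union bound over $t$. ∎

**Remarks.** The same proof covers the exceptional values $\lambda=0$ and $\lambda=3/2$. The only change is that the sum in (5) or in (6), respectively, becomes harmonic.

By (4), the variable $Z_{1+i,m}$ enters the outputs of $\mathcal C_1$ exactly at the times in $[m2^i,(m+1)2^i-1]$. So $\mathcal A$ has the output distribution analyzed in [1, Section 4]. The expiration function obtained there is $2\sum_{\ell=1}^{1+\lfloor\log(d-B+1)\rfloor}\ell^{\lambda-1}$. The ratio of (5) to this function tends to $1/2$ as $d\to\infty$.

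## 5 Lower Bound on the Error at a Single Step

This section is not part of the proof of Theorem 1.2. It justifies the two points noted after the statement, by a standard group privacy argument.

**Proposition 5.1.** *Suppose an algorithm is $\varepsilon$-differentially private with expiration $g$, and let $1\le m\le t$. On some binary stream,*

$$\Pr\big[|\mathrm{err}_t|\ge m/2\big]\ge\tfrac12e^{-\varepsilon m g(m)}.$$

*Proof.* The streams $0^t$ and $0^{t-m}1^m$ differ in $m$ items, each of age less than $m$. Changing these one at a time shows that the two outputs at time $t$ are $\varepsilon mg(m)$-close. If the output on $0^t$ is at least $m/2$ with probability at least $1/2$, we are done. Otherwise it is below $m/2$ with probability more than $1/2$. The output on $0^{t-m}1^m$ is then below $m/2$ with probability at least $\frac12e^{-\varepsilon mg(m)}$. ∎

Take $B=0$, $\varepsilon=1$ and any $g(d)=O(1+\log^\lambda(d+1))$.

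- With $m=1$, the worst-case expected squared error is at least $e^{-g(1)}/8$ at every time. For $\lambda>3/2$ it therefore cannot be $O(\log^{3-2\lambda}t)$, which tends to zero. So (a) needs the term "$1+$".
- With $m=t$ and $\beta=\frac13e^{-tg(t)}$, the error on some stream is at least $t/2$ with probability greater than $\beta$. But $n^q\sqrt{\log(1/\beta)}=O(\sqrt t\,\mathrm{polylog}\,t)$. So (c) cannot hold uniformly over all $\beta$.

## 6 Conclusion

The trade-off of Andersson et al. follows from the fact that pairing halves both the length of a stream and the age of each item. Halving the length leaves about $\log t$ noise terms in an output. Halving the age leaves about $\log d$ budgets in the privacy loss. Equation (4) and Lemma 4.1 hold for any positive budgets $\varepsilon_\ell$, so other expiration functions require only a new evaluation of the two sums.

## A Omitted Proofs

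*Proof of Fact 2.1.* For (1), the ratio of the two densities at $z$ is $e^{a(|z-v'|-|z-v|)}$, which lies in $[e^{-a},e^a]$. For (2), take all four variables to be independent. Conditioning first on $Y$ and then on $X'$ gives

$$\Pr[F(X,Y)\in S]\le e^a\Pr[F(X',Y)\in S]\le e^{a+a'}\Pr[F(X',Y')\in S].$$

The other direction is symmetric. ∎

*Proof of Lemma 2.2.* Put $s=\frac1{2b}\sqrt{u/(n+u)}$, so that $s^2b^2\le1/4$. A Laplace variable $Z$ of scale $b'\le b$ satisfies

$$\mathbb E[e^{\pm sZ}]=(1-s^2b'^2)^{-1}\le e^{2s^2b^2}.$$

Hence $\mathbb E[e^{\pm sY}]\le e^{2ns^2b^2}\le e^{u/2}$. Since $s\cdot3b\sqrt{u(n+u)}=3u/2$, Markov's inequality bounds each tail by $e^{-u}$. ∎

*Proof of Theorem 1.2(c) for $\beta>1/2$.* We may assume $t>B$, since otherwise $Y=0$. A convolution of log-concave densities is log-concave [12]. So the symmetric density of $Y$ is non-increasing on $[0,\infty)$, and $\rho\mapsto\Pr[|Y|\le\rho]$ is concave there. Lemma 2.2 with $u=\ln4$ gives $\rho_0=O(n^q/\varepsilon)$ with $\Pr[|Y|\le\rho_0]\ge1/2$. By concavity, $\Pr[|Y|\le2(1-\beta)\rho_0]\ge1-\beta$. Finally, $1-\beta\le\sqrt{\ln(1/\beta)}$. ∎
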